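# Attainable Costs between the two Sides of the *Sum of Weights of Distinct Values* Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article describes which costs the *sum of weights of distinct values* constraint can take between its lower and its upper bound, when the weights are integers between 0 and $W$. For arbitrary domains, we show that the attainable costs lying at least $14W^2$ below the upper bound form a union of at most $W(W+1)/2$ arithmetic progressions. Each has difference at most $W$ and continues up to that level. A margin of order $W^2$ is necessary. We then consider domains whose covering polyhedron is integral. For these, all attainable costs are determined by the lower and upper bounds found after at most $2^{O(W)}$ branching decisions. This gives a complete filtering algorithm for such domains, polynomial for every fixed $W$. With $W$ as a parameter, feasibility is W[1]-hard on the same domains.

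**Keywords:** Global Constraint, Cost-Filtering, Exact Cost, Bipartite Matching, Ideal Matrix, Arithmetic Progression.

## 1 Introduction

The *sum of weights of distinct values* constraint of Beldiceanu, Carlsson and Thiel [2] requires a variable $Cost$ to equal the total weight of the values used by a set of variables. Its lower side is a covering problem and its upper side is a matching problem. Proposition 9 of [2] links the two. The lower and upper regrets of a variable-value pair delimit an interval of costs, and the pair is removed when this interval misses the domain of $Cost$.

With unit weights, every integer between the smallest and the largest cost is attained [3, 4]. With general weights this fails, even for interval variables.

**Example 1.** Take three variables with domains $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. Odd values weigh 1 and even values weigh 3. The attainable costs are $3,5,7,9$, so $Cost=6$ is infeasible. Yet the regrets give the intervals $[3,7]$ and $[5,9]$, and nothing is pruned. The remark on complete pruning for interval variables in [2, Sect. 8] therefore has to be read one side at a time.

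We ask which costs lie between the two sides, and whether the two sides suffice to find them. We give two answers for weights between 0 and $W$.

- **Arbitrary domains.** Every attainable cost that is at least $14W^2$ below the upper bound starts a progression of attainable costs. Its difference is at most $W$, and it runs to within $O(W^2)$ of the upper bound (Propositions 4 and 5). Progressions may begin at very different heights, but none stops early.
- **Ideal domains**, that is, domains whose covering polyhedron is integral. Here the two bounds, evaluated after a number of decisions depending only on $W$, determine all attainable costs (Proposition 10). Complete filtering is then polynomial for fixed $W$, whatever the number of holes in the domains.

Sect. 2 decomposes the passage from an assignment to the upper bound into nearly independent moves. Sect. 3 derives the progressions and shows in what sense they are best possible. Sect. 4 locates the cheapest cost of each residue class. Sect. 5 gives the filtering algorithm for ideal domains and a hardness result. Finally, Sect. 6 relates these results to earlier work.

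**Notations and Conventions**

- $X$ is a set of $n\ge1$ distinct variables, not including $Cost$. Their domains are non-empty, explicitly listed subsets of a set $V$ of $m$ values. Each value $v$ has an integer weight $w(v)\in[0,W]$, where $W\ge1$. We put $L=\mathrm{lcm}(1,\dots,W)$, so that $L=2^{O(W)}$.
- The *value set* of an assignment $a$ is $a(X)$, and $\mathrm{cost}(a)=w(a(X))$. The *spectrum* $\Sigma$ is the set of costs of all assignments. Its extreme elements are $lb$ and $ub$.
- The *variable-value graph* joins each variable to the values of its domain. A set of values is *matchable* if it is the set of values matched by some matching. The weight of a matching is the weight of that set. The matchable sets form a matroid [17].
- A *cover* is a set of values that meets every domain. The value sets are exactly the matchable covers. A minimal cover is matchable, since each of its values is the only one to cover some variable. Hence $lb$ is the minimum weight of a cover.
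- $ub$ is the maximum weight of a matching [2, Proposition 4].

## 2 Raising the Cost of an Assignment by Moves

A *system of moves* is a finite set, partitioned into *groups*, in which each move has an integer *gain* between 1 and $W$. A group of two or more moves may have one distinguished *last* move. All other moves are *free*. A set $I$ of moves is *admissible* if, whenever it contains a last move, it contains the whole group of that move. We write $g(I)$ for the total gain of $I$.

**Proposition 1**
*For every $c\in\Sigma$ there is a system of moves such that:*

1. *the gains add up to $ub-c$;*
2. *the gain of a last move is at most the gain of any other move of its group;*
3. *$c+g(I)\in\Sigma$ for every admissible set $I$.*

**Proof of Proposition 1**
Let $a$ have cost $c$ and value set $S$. For each value of $S$, choose as its *representative* one variable that takes it. This gives a matching $M$.

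By the Mendelsohn–Dulmage theorem [17], given two matchings of a bipartite graph, some matching covers the left vertices of the first and the right vertices of the second. Hence some matching of weight $ub$ covers all representatives. Extend it to an inclusion-maximal matching $M^*$, whose weight is still $ub$. Let $S^*$ be the set of values it matches.

The moves are the path components of the symmetric difference $M\oplus M^*$. Every variable matched in $M$ is matched in $M^*$, so there are only two kinds:

- an *addition* joins a non-representative to a value $v\in S^*\setminus S$, and has gain $w(v)$;
- a *swap* joins a value $u\in S\setminus S^*$ to a value $v\in S^*\setminus S$, and has gain $w(v)-w(u)$.

In both cases we call $v$ the *target*. No gain is negative, since switching $M^*$ along that path would give a matching heavier than $ub$. The gains are at most $W$ and add up to $ub-c$.

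Let $u\in S\setminus S^*$. By maximality of $M^*$, every variable $x$ with $a(x)=u$ is matched in $M^*$. So each such $x$ other than the representative of $u$ starts an addition. These additions and the swap at $u$ form a group. The swap is its last move, unless it is alone. Each remaining addition is a group by itself.

We may replace the representative of $u$ by another variable that takes $u$. This keeps $M^*$ valid, and only transfers the $M$-edge at $u$ from one path of the group to another. Choose the representative so that the swap has the lightest target of its group. Then property 2 holds.

Let $I$ be admissible, and switch $M$ along the paths of $I$. The new matching has weight $c+g(I)$ and covers all representatives. Let $x$ be a variable it leaves unmatched. The value $a(x)$ is still matched: otherwise the swap at $a(x)$ would be in $I$, hence so would the addition at $x$, and $x$ would be matched. Give matched variables their mates and let the others keep their values. This assignment has cost $c+g(I)$.

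Finally, discard the moves of gain zero. By property 2, a group whose last move survives loses nothing, so all three properties are preserved. □

## 3 Progressions of Attainable Costs

### 3.1 Building a Reserve of Moves

We first need a few free moves whose gains realize all small multiples of one number. We use Scherk's theorem [16]: if finite subsets $A,B$ of an abelian group both contain 0, and $\alpha+\beta=0$ with $\alpha\in A$, $\beta\in B$ forces $\alpha=\beta=0$, then $|A+B|\ge|A|+|B|-1$. The next proposition is a well-known consequence.

**Proposition 2**
*Consider at least $d$ integers, among which no residue modulo $d$ occurs more than $h$ times. Then some non-empty subcollection of at most $h$ of them has a sum divisible by $d$.*

**Proof of Proposition 2**
Deal their residues into $h$ sets $A_1,\dots,A_h\subseteq\mathbb Z_d$, possibly empty, with no repetition inside a set. Suppose that no non-empty selection of at most one element per set has sum zero. Then $0\notin A_j$, and Scherk's theorem gives by induction
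$$\bigl|(A_1\cup\{0\})+\dots+(A_h\cup\{0\})\bigr|\ge 1+\sum_j|A_j|>d,$$
which is impossible. □

**Proposition 3**
*Let $F$ be a multiset of integers from $[1,W]$ with sum at least $7W^2$. There are an integer $d\in[1,W]$ and a submultiset $R$ whose sum $\sigma$ is a multiple of $d$, such that $dW\le\sigma<2dW$ and every multiple of $d$ in $[0,\sigma]$ is a subset sum of $R$.*

**Proof of Proposition 3**
Let $\mu(f)$ be the multiplicity of $f$ in $F$. Choose $d$ to maximize $d\mu(d)$, and call the maximum $\Lambda$. If $\mu(d)\ge W$, take $W$ copies of $d$.

Otherwise start with all copies of $d$, so that $\sigma=\Lambda<dW$. We show that, while $\sigma<dW$, the unused members contain a non-empty block whose sum is a multiple of $d$ and is at most $\Lambda$. Since $\Lambda\le\sigma$, adding this block to $R$ preserves the subset sum property. The process then ends with $dW\le\sigma<dW+\Lambda<2dW$.

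The unused members add up to more than $6W^2$. Hence one of the ranges $(W/2^{i+1},W/2^i]$, $i\ge0$, contains at least $3W$ of them. Consider only the unused members of this range. Let $e$ be the largest, so that all lie in $(e/2,e]$. Put
$$h=\lfloor\Lambda/e\rfloor,\qquad p=\lceil e/(2d)\rceil .$$
We have $h\ge1$ because $e\le e\mu(e)\le\Lambda$. We also have $pd\le W$: either $p=1$, or $e>2d$ and $pd<e/2+d<e$.

An integer $f\in(e/2,e]$ has multiplicity at most $\Lambda/f<2h+2$, hence at most $3h$. A residue class modulo $d$ contains at most $p$ integers of $(e/2,e]$. So each residue occurs at most $3hp$ times.

For each residue keep $h$ members, or all of them if there are fewer. At least $3W/(3p)\ge d$ members are kept. Proposition 2 gives a block of at most $h$ members with sum divisible by $d$. This sum is at most $he\le\Lambda$. □

### 3.2 Reaching the Upper Side

**Proposition 4**
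*Let the domains be arbitrary, and let $c\in\Sigma$ satisfy $c\le ub-14W^2$. There is an integer $d\in[1,W]$ such that $c+kd\in\Sigma$ for every integer $k\ge0$ with $c+kd\le ub-4W^2$.*

**Proof of Proposition 4**
Take the system of Proposition 1. By property 2, the free moves carry at least half of the total gain, hence at least $7W^2$. Proposition 3 gives an integer $d$ and a set $R$ of free moves, of total gain $\sigma$.

We grow an admissible set $I$, disjoint from $R$, starting from the empty set. A move outside $I\cup R$ is *available* if it is free, or if it is last and the rest of its group is in $I$. Adding any set of available moves keeps $I$ admissible.

While at least $d$ moves are available, choose $d$ of them. By the pigeonhole principle on prefix sums, a non-empty subset of these has a gain divisible by $d$. Add that subset to $I$.

Each step increases $g(I)$ by a multiple of $d$ that is at most $dW\le\sigma$. At every stage, $I\cup R'$ is admissible for all $R'\subseteq R$. So, for the final set $I$, every multiple of $d$ in $[0,g(I)+\sigma]$ is the gain of an admissible set.

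It remains to bound the gain outside $I\cup R$. The available moves have total gain below $W^2$. Any other move outside $I\cup R$ is a last move, and its group contains a free move that is available or belongs to $R$. Charge the last move to that free move. No move is charged twice, so by property 2 these last moves have total gain below $W^2+\sigma$. Since $\sigma<2W^2$, we obtain
$$c+g(I)+\sigma>ub-4W^2. \qquad\square$$

From now on, put $top=ub-14W^2$.

**Proposition 5**
*For arbitrary domains the following hold.*

1. *The costs of $\Sigma$ that do not exceed $top$ form a union of at most $W(W+1)/2$ sets of the form $\{c,c+d,c+2d,\dots\}\cap[0,top]$, with $1\le d\le W$.*
2. *An integer $C\le top$ is in $\Sigma$ iff some $c\in\Sigma$ satisfies $c\le C$ and $c\equiv C\pmod L$.*

**Proof of Proposition 5**
Proposition 4 attaches a difference $d$ to each $c\in\Sigma$ with $c\le top$. For each pair $(d,\,c\bmod d)$ that occurs, keep the smallest such $c$. There are at most $1+\dots+W$ pairs, which proves the first claim. The second follows because every $d\le W$ divides $L$. □

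**Consequence for the Regrets.** Apply Proposition 5 after fixing a variable to a value. Apart from its highest $14W^2$ integers, the interval used in [2] can be replaced by an exact description. The upper regret gives the common endpoint of all progressions. The lower regret is replaced by at most $W(W+1)/2$ starting points.

### 3.3 Limits of the Description

**Example 2 (the margin).** Let $W\ge3$, and let $N$ be large with $N+1$ divisible by $W(W-1)$. Take $2N$ variables with disjoint domains of size two. Each domain has one value of weight 0. The other value weighs $W$ in half of the domains and $W-1$ in the rest. Then
$$\Sigma=\{iW+j(W-1):0\le i,j\le N\}.$$
A progression in $\Sigma$ that starts at 0 and has difference at most $W$ must have difference $W-1$ or $W$.

The number $f=W^2-3W+1$ is the Frobenius number of $W-1$ and $W$, so $f\notin\Sigma$. Since $\Sigma$ is symmetric, $ub-f\notin\Sigma$. But
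$$ub-f=(N+1)(2W-1)-W(W-1)$$
is a multiple of both differences. So the margins $4W^2$ in Proposition 4 and $14W^2$ in Proposition 5(1) have the right order.

**Example 3 (several progressions).** Let $W\ge3$. For each prime $p\le W$, take a class of $N_p\ge1$ values of weight $p$. For each pair of values from different classes, take two variables with that pair as domain. Every set of values is matchable. A set is a cover iff the values it omits lie in a single class. Hence
$$\Sigma=\bigcup_{p}\ \{ub-kp:0\le k\le N_p\}.$$
The lengths of these progressions can be chosen independently, so Proposition 4 has no counterpart in the downward direction. When all $N_p$ are large, the least period of the upper part of $\Sigma$ is the product of the primes up to $W$. So no modulus polynomial in $W$ can replace $L$ in Proposition 5.

## 4 Locating the Cheapest Cost of a Residue Class

By Proposition 5, the spectrum up to $top$ is known once we know its least element in each residue class modulo $L$. This section relates these elements to ordinary lower bounds. The domains are still arbitrary.

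### 4.1 Counting the Values of Each Weight

The *count vector* $t$ of a set of values has as entry $t_i$, for $0\le i\le W$, the number of its values of weight $i$. We write $e_i$ for the unit vectors. For $J\subseteq\{0,\dots,W\}$, let $t(J)=\sum_{i\in J}t_i$, let $V_J$ be the set of values with weight in $J$, and let $r(J)$ be the largest size of a matchable subset of $V_J$.

Let $P$ be the set of count vectors of matchable sets. By Rado's theorem [17],
$$P=\{t\in\mathbb N^{W+1}:t(J)\le r(J)\text{ for all }J\}.$$

**Proposition 6**
*Let $H$ be a cover, and let the integer vector $t$ dominate the count vector of $H$. Every maximal element $u$ of $\{u\in P:u\le t\}$ is the count vector of a value set.*

**Proof of Proposition 6**
Among the matchable sets with count vector $u$, choose $S$ to maximize $|S\cap H|$. Suppose that $S$ misses the domain of a variable $x$. Take $y\in H\cap\mathrm{dom}(x)$, and let $i=w(y)$.

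The set $S\cup\{y\}$ is matchable, using $x$ for $y$. By maximality of $u$ we have $u_i=t_i$. So $S$ has at least as many values of weight $i$ as $H$. Since $y\in H\setminus S$, some value $y'\in S\setminus H$ has weight $i$. Replacing $y'$ by $y$ contradicts the choice of $S$. Hence $S$ is a matchable cover. □

### 4.2 Decisions

A *decision* either fixes a variable to one of its values or removes one value from all domains. A *node of depth $k$* is an instance with non-empty domains obtained by $k$ decisions. Decisions *keep* an assignment $a$ if $a$ is still an assignment afterwards. They never enlarge the spectrum and never increase any $r(J)$.

**Proposition 7**
*Let $a$ be an assignment with count vector $s$.*

1. *If $s(J)<r(J)$, then at most two decisions that keep $a$ decrease $r(J)$.*
2. *Some node of depth at most $2(ub-\mathrm{cost}(a))$ has upper bound $\mathrm{cost}(a)$.*

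**Proof of Proposition 7**
By König's theorem, the subgraph between $X$ and $V_J$ has a vertex cover $X_0\cup V_0$ of size $r(J)$, with $X_0\subseteq X$ and $V_0\subseteq V_J$. It suffices to make a smaller vertex cover possible.

If $a$ does not use some $v\in V_0$, remove $v$ from the domains and from the vertex cover. Otherwise $a$ uses fewer than $|X_0|$ values of $V_J\setminus V_0$. So it does not map $X_0$ injectively into that set, and one of two cases occurs.

- Some $x\in X_0$ has $a(x)\notin V_J\setminus V_0$. Fix $x$ to $a(x)$ and drop it from the vertex cover.
- Two variables of $X_0$ take the same value $v\in V_J\setminus V_0$. Fix both to $v$ and replace them by $v$ in the vertex cover.

This proves the first claim. For the second, put $J_\theta=\{\theta,\dots,W\}$. The greedy algorithm for matroids gives $ub=\sum_{\theta=1}^W r(J_\theta)$, while $\mathrm{cost}(a)=\sum_{\theta=1}^W s(J_\theta)$. As long as the two differ, the first claim lowers $ub$ by at least one while keeping $a$. □

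### 4.3 Imposing a Residue by Few Decisions

**Proposition 8**
*For every assignment $a$ there are a node $\mathcal N$ that keeps $a$, of depth at most $2^{W+2}(W+1)L$, and an assignment $b$ of the original instance such that*
$$\mathrm{cost}(b)\equiv\mathrm{cost}(a)\pmod L,\qquad \mathrm{cost}(b)\le lb(\mathcal N)+LW^2 .$$

**Proof of Proposition 8**
Let $s$ be the count vector of $a$, and put $B=(W+1)L$. The *slack* of $J$ at a node is $r(J)-s(J)$. All decisions below keep $a$, so slacks stay non-negative and never increase.

*First phase.* While some $J$ has slack strictly between 0 and $B$, make its slack zero by Proposition 7. Call the resulting node $\mathcal N_1$, with rank function $r_1$ and vector set $P_1$. At this node each $J$ is either *tight*, with slack 0, or *loose*, with slack at least $B$.

*Second phase.* For each loose $J$, apply Proposition 7 until $r(J)\le r_1(J)-B$. This is possible because $r_1(J)-B\ge s(J)$. Call the resulting node $\mathcal N$.

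Each of the $2^{W+1}$ sets $J$ is treated at most once, with at most $2B$ decisions. This gives the bound on the depth.

Let $H$ be the value set of a cheapest assignment of $\mathcal N$. Round each entry of its count vector upwards, by less than $L$, to obtain a vector $t\equiv s\pmod L$. Since $H$ is matchable at $\mathcal N$, every loose $J$ satisfies
$$t(J)\le r_1(J)-B+(W+1)(L-1)<r_1(J).\tag{1}$$

Choose $u$ maximal among the vectors of $P_1$ with $u\le t$ and $u\equiv s\pmod L$. Such vectors exist: the vector of remainders of $s$ modulo $L$ is one.

We claim that $u$ remains maximal when the congruence is dropped. Suppose $u_i<t_i$. Then $u+Le_i\le t$, so $u+Le_i\notin P_1$. Thus some $J$ containing $i$ satisfies
$$u(J)\le r_1(J)<u(J)+L\le t(J).$$
By (1), $J$ is tight. Hence $r_1(J)=s(J)\equiv u(J)\pmod L$, which forces $u(J)=r_1(J)$. So $u+e_i\notin P_1$. Since $P_1$ is closed downwards, the claim follows.

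The set $H$ is also a cover at $\mathcal N_1$. By Proposition 6, $u$ is the count vector of an assignment $b$ of $\mathcal N_1$. Its cost $\sum_i iu_i$ is congruent to $\sum_i is_i=\mathrm{cost}(a)$, and is at most
$$\sum_i it_i\le w(H)+(L-1)\frac{W(W+1)}2\le lb(\mathcal N)+LW^2. \qquad\square$$

## 5 Complete Filtering for Ideal Domains

### 5.1 Recovering the Spectrum from the two Bounds

The domains are *ideal* [7] if all vertices of the polyhedron
$$Q=\Bigl\{z\in\mathbb R^V_{\ge0}:\sum_{v\in\mathrm{dom}(x)}z_v\ge1\text{ for all }x\in X\Bigr\}$$
are integral. In that case $lb$ is the minimum of $\sum_v w(v)z_v$ over $Q$, and is found by linear programming.

Domains with a totally unimodular or balanced incidence matrix are ideal [7]. Examples are intervals, the edges of a bipartite graph, and the domination model of [2] on strongly chordal graphs [10].

Decisions preserve idealness. Removing $v$ replaces $Q$ by its face $z_v=0$, extended by the ray of $z_v$. Fixing a variable to $v$ replaces $Q$ by the product of $[1,\infty)$ with the projection of $Q$ along $z_v$. Faces and coordinate projections of $Q$ are integral.

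**Proposition 9**
*If the domains are ideal and $a$ is an assignment, then some node of depth at most $2(\mathrm{cost}(a)-lb)$ has lower bound $\mathrm{cost}(a)$.*

**Proof of Proposition 9**
By linear programming duality, there are numbers $y_x\ge0$ with sum $lb$ such that
$$\bar w(v)=w(v)-\sum_{x:\,v\in\mathrm{dom}(x)}y_x\ \ge0\quad\text{for all }v.$$
Every cover $S$ satisfies
$$w(S)-lb=\sum_{v\in S}\bar w(v)+\sum_{x\in X}y_x\bigl(|S\cap\mathrm{dom}(x)|-1\bigr),$$
and all terms on the right are non-negative.

If $\mathrm{cost}(a)>lb$, one term is positive for $S=a(X)$. The reason is one value of $S$ with $\bar w(v)>0$, or two values of $S$ in the domain of a variable with $y_x>0$. For each of these values, fix to it a variable that takes it under $a$.

The same term is now positive for every remaining assignment. So the lower bound, an integer, rises by at least one. The new node is ideal and keeps $a$, so we can repeat. □

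Put
$$\delta=2^{W+2}(W+1)L+28LW^2=2^{O(W)} .$$
Let $\mathit{Low}$ and $\mathit{Up}$ be the sets of lower bounds and of upper bounds of all nodes of depth at most $\delta$.

**Proposition 10**
*Let the domains be ideal. An integer $C$ belongs to $\Sigma$ iff one of the following holds:*

1. *$C\in \mathit{Up}$;*
2. *$C\le top$, and $C=c+kL$ for some $c\in \mathit{Low}$ and some integer $k\ge0$.*

*Consequently, for every fixed $W$, complete filtering of $Cost$ and of all assignment variables takes polynomial time on ideal domains.*

**Proof of Proposition 10**
Both bounds of a node are attainable. So the first condition is sufficient, and by Proposition 5 so is the second.

Conversely, let $C\in\Sigma$. If $C>top$, Proposition 7 gives a node of depth at most $28W^2$ with upper bound $C$.

If $C\le top$, let $a$ be a cheapest assignment whose cost is congruent to $C$ modulo $L$. Take $\mathcal N$ and $b$ from Proposition 8. By the choice of $a$,
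$$\mathrm{cost}(a)\le\mathrm{cost}(b)\le lb(\mathcal N)+LW^2 .$$
Apply Proposition 9 at $\mathcal N$. After at most $2LW^2$ further decisions, the lower bound equals $\mathrm{cost}(a)$. Hence $\mathrm{cost}(a)\in \mathit{Low}$, and the second condition holds.

There are at most $(nm+m+1)^\delta$ nodes to examine. Each needs one weighted matching and one linear program. So we can list $\Sigma\subseteq[0,nW]$ in polynomial time and intersect $\mathrm{dom}(Cost)$ with it.

For each variable $x$ and each $v\in\mathrm{dom}(x)$, compute in the same way the spectrum of the ideal instance in which $x$ is fixed to $v$. Remove $v$ from $\mathrm{dom}(x)$ exactly when this spectrum misses $\mathrm{dom}(Cost)$. □

**Exact Covering Problems.** Add $m$ variables with domain $V$. This leaves $Q$ unchanged and makes every set of values matchable, so $\Sigma$ becomes the set of weights of all covers. Hence, for fixed $W$, one can decide in polynomial time whether an ideal 0/1 matrix has a cover of exactly a given weight. Taking complements of vertex covers, the same holds for independent sets of exactly a given weight in bipartite graphs.

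### 5.2 Dependence on the Largest Weight

Unless FPT = W[1], the exponent in Proposition 10 cannot be made independent of $W$.

**Proposition 11**
*Deciding whether $C\in\Sigma$ is NP-complete with weights written in unary, and W[1]-hard with parameter $W$. This holds for ideal domains of size two with three distinct weights.*

**Proof of Proposition 11**
We reduce from finding a clique of size $k\ge2$ in a graph, which is NP-complete and W[1]-hard in $k$ [8]. Put $p=\binom k2$ and $K=(k+1)(p+1)$. Call the vertices and edges *items*, and let $N$ be their number.

Each item has a light value of weight $K$ and a heavy value. The heavy value weighs $K+p+1$ for a vertex and $K+1$ for an edge. We create two kinds of variables:

- for each item, a variable whose domain consists of its two values;
- for each edge and each of its ends, a variable whose domain consists of the light value of the edge and the heavy value of the end.

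Every domain joins a light value to a heavy one, so the domains are the edges of a bipartite graph and are ideal. We have $W=O(k^3)$. Put $C=(N+1)K-1$.

An assignment of cost $C$ uses at most $N$ values, hence exactly one per item. Suppose it uses the heavy values of $\alpha$ vertices and $\beta$ edges. Then
$$\alpha(p+1)+\beta=k(p+1)+p,$$
so $\alpha\le k$ and $\beta\ge p$. Both ends of a heavy edge are heavy, so $\beta\le\binom\alpha2$. Hence the heavy vertices form a clique of size $k$.

Conversely, given such a clique, choose the heavy values of its vertices and edges and the light values of all other items. This cover is matched by the variables of the first kind, and has weight $C$. Membership in NP is clear. □

## 6 Positioning of the Results

**Constraints on Distinct Values.** For unit weights, Bessiere et al. [3, 4] show that the spectrum is an interval, by changing one variable at a time. With weights, that argument only bounds the gaps by $W$. The Lagrangian filtering of Cambazard and Fages [6] handles weights but concerns the lower side. We know of no earlier description of the weighted spectrum.

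**Subset Sums.** Disjoint domains of size two give the subset sum problem. Long progressions of subset sums are classical; see Lev [12]. Extending a progression by blocks whose sums are divisible by $d$ is a standard device, used for example by Bringmann [5]. Proposition 4 allows the domains to overlap arbitrarily, and starts the progression at any given cost up to $top$.

**Exact Weights in Matroids and Matchings.** Eisenbrand, Rohwedder and Węgrzycki [9] find a matroid basis of exact weight in fixed-parameter time in $W$. Value sets must also be covers, and Proposition 11 shows that this changes the complexity. The exchange in Proposition 6 is in the spirit of Kundu and Lawler [11].

Proposition 9 is the covering analogue of an argument of El Maalouly, Haslebacher, Taubner and Wulf [13] for the $\ell$-th smallest perfect matching. Used alone, it reaches only costs at bounded distance from $lb$. Propositions 5 and 8 extend its reach to all costs up to $top$.

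**Integral Polyhedra with an Extra Constraint.** Nägele, Sudakov and Zenklusen [15] handle a congruence by guessing a few elements and then optimizing, for submodular functions and prime-power moduli. Proposition 8 follows the same general plan, but relies on bounded weights and on the covering structure.

Aprile et al. [1] allow a constant number of extra rows over a transposed network matrix, provided all subdeterminants stay bounded. Proposition 10 is confined to covering problems, but needs no such bound.

Milanič and Monnot [14] prove that the exact weighted independent set problem is strongly NP-complete on cubic bipartite graphs. Sect. 5 shows that on all bipartite graphs it is polynomial once the weights are bounded by a constant.

## 7 Conclusion

We have described the costs between the two sides of the *sum of weights of distinct values* constraint. Outside a margin of order $W^2$ below the upper bound, they form few progressions, all of which reach that margin. For ideal domains, the two bounds determine the whole spectrum after a number of decisions that depends only on $W$.

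The resulting filtering algorithm has exponent $2^{O(W)}$, so it settles a complexity question and is not a practical propagator. We leave open whether an exponent polynomial in $W$ is possible.
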